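\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Minimax Problems with Coupled Linear Constraints:\\
Value Functions and Difference-Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

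\begin{document}
\maketitle

\begin{abstract}
We study the value function of a convex-concave minimax problem in which linear
constraints couple the two players. This function is nonconvex in general, and in several
special cases it is known to be a difference of convex (DC) functions. We determine exactly
which functions arise: a continuous function is such a value function if and only if its
third differences are bounded by the second differences of a Lipschitz convex function.
The class is strictly larger than the DC class. With one coupling constraint and a strongly
convex-strongly concave objective, the value function can be nowhere twice differentiable.
The characterization rests on a result of separate interest, proved by optimal transport:
every bounded monotone map on $\R^n$ is dominated by the gradient of a Lipschitz convex
function. Finally, we show that every value function is within $\epsilon$ of a DC function
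whose components have Lipschitz constant $O(\log(1/\epsilon))$, and that this rate is
optimal in every dimension.
\end{abstract}

\section{Introduction}

The \emph{minimax problem with inner-level coupling},
\begin{equation}\tag{mM-I}\label{eq:mMI}
\min_{x\in\X}\ \phi(x),\qquad\text{where}\quad
\phi(x):=\max_{y\in\Y,\ Ax+By\le c} f(x,y),
\end{equation}
models a zero-sum game in which the first move restricts the second. Here
$\X\subseteq\R^n$, $\Y\subseteq\R^m$, and there are $k$ coupling constraints. We call
$\phi$ the \emph{value function}. If $f$ is convex in $x$ and concave in $y$ and there is no
coupling, the possible value functions are the convex functions. Tsaknakis, Hong and Zhang
\cite{THZ} showed that coupling changes this: $\phi$ can be strongly concave, and
minimizing it is NP-hard. They then set $\phi$ aside and worked with a dual function.

In this work we ask \emph{which functions $\phi$ occur when $f$ is convex-concave}.

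A natural guess is the differences of convex (DC) functions. Each function $\psi_1-\psi_2$
is obtained from $f(x,y)=\psi_1(x)-\psi_2(y)$ and the constraint $y=x$. Conversely, $\phi$
is DC for quadratic problems over polyhedra \cite{NPR}, and also under the full smoothness
assumptions of \cite{THZ}. However, the guess is false. To state the correct answer, write
$\Delta_h^2\phi(x)=\phi(x+2h)-2\phi(x+h)+\phi(x)$. A Lipschitz function $\phi$ is DC exactly
when some Lipschitz convex function $g$ satisfies
\begin{equation}\label{eq:dc}
|\Delta_h^2\phi(x)|\le\Delta_h^2g(x)\qquad\text{for all }x,h,
\end{equation}
since this says that $g+\phi$ and $g-\phi$ are convex. We will show that $\phi$ is a value
function exactly when some Lipschitz convex function $g$ satisfies
\begin{equation}\label{eq:main}
|\Delta_h^2\phi(x+h)-\Delta_h^2\phi(x)|\le\Delta_h^2g(x+h)+\Delta_h^2g(x)
\qquad\text{for all }x,h.
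\end{equation}
Thus a value function may have large curvature, provided that the curvature changes little
between adjacent segments.

\subsection{Representative Applications}

\subsubsection{Attacks on a shared resource}
In the jamming and network flow models of \cite{THZ}, an adversary and a user share
capacities through a constraint $x+y\le c$. The adversary optimizes a value function, so
any method that works on the primal problem depends on the regularity of that function. We
will see that constraints of this simple form already produce every value function.

\subsubsection{Two-stage stochastic programs}
When a first-stage decision affects both the second-stage cost (concavely) and the
second-stage right-hand side, the recourse function has the form $-\phi$. For quadratic
recourse, DC structure underlies the algorithm of \cite{LCPS}. Our results show that this
structure is lost for general convex recourse, and they measure how much of it remains.

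\subsection{Contributions}

Our main contributions are the following.

\noindent$\bullet$ We show that value functions need not be DC, and need not have a
second-order expansion at any point (Proposition~\ref{prop:weier}). This happens even for
bilinear objectives, and even for differentiable strongly convex-strongly concave
objectives on a rectangle.

\noindent$\bullet$ We prove that \eqref{eq:main} characterizes value functions in every
dimension (Theorem~\ref{thm:char}). The same class describes the dual functions of
\cite{THZ}. The main step is a domination theorem: for a monotone map $T$ on $\R^n$ with
$\|T\|\le M$, there is an $nM$-Lipschitz convex $g$ such that $\nabla g-T$ is monotone
(Theorem~\ref{thm:dom} and Corollary~\ref{cor:dom}).

\noindent$\bullet$ We determine how far value functions are from being DC. Approximation
to accuracy $\epsilon$ requires convex components with Lipschitz constant
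$\Theta(\log(1/\epsilon))$ in the worst case (Theorem~\ref{thm:upper} and
Proposition~\ref{prop:lower}). For general Lipschitz functions the corresponding order is
$1/\epsilon$.

\subsection{Related Works}

\noindent{\bf Minimax problems with coupled constraints.}
Goktas and Greenwald \cite{GG} treat the case in which $\phi$ is convex. Work following
\cite{THZ}, such as \cite{HTWX,ZXD}, computes stationary points of Lagrangian
reformulations. These papers do not describe the class of possible $\phi$. For polynomial
bilevel programs, without convexity, such a description is given in \cite{BLPV}.

\smallskip
\noindent{\bf DC and implicitly convex-concave functions.}
Nouiehed, Pang and Razaviyayn \cite{NPR} proved that the value of a convex quadratic
program is DC jointly in the linear cost and the right-hand side. Functions of the form
$F(x,x)$, with $F$ convex-concave, are called \emph{implicitly convex-concave} in
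\cite{LCPS,CP,LC}. They are used there as a generalization of DC functions that includes
recourse functions. We know of no earlier characterization of this class, and of no earlier
proof that the generalization is strict. The two-point inequality from which we start is an
interpolation condition for convex-concave functions; see \cite{KGK}. Tartar's analogous
question on diagonals of separately convex functions is studied in \cite{KP}.

\smallskip
\noindent{\bf Zygmund classes.}
Our first example uses two classical ideas. One is the lacunary series of Weierstrass and
Hardy, which belongs to Zygmund's class \cite{Zyg}. The other is that bounds on pure second
derivatives do not bound the mixed derivative \cite{dLM}. For $n=1$, our criterion is a
derivative-free relative of bounded Zygmund variation \cite{HS}, applied to $\phi'$.

\smallskip
\noindent{\bf Monotone operators.}
The kinks of a convex function lie on countably many DC hypersurfaces \cite{Z79}. For
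monotone operators in general dimension, the covering theorems that we know
\cite{Z78,Ves,AA} use larger classes of Lipschitz hypersurfaces. Corollary~\ref{cor:dom}
gives DC hypersurfaces. The scheme of our domination proof comes from complex geometry.
Chiose \cite{Chi} and Popovici \cite{Pop} obtain positivity statements by solving a
Monge--Amp\`ere equation built from a separating functional, and the Cauchy--Schwarz step
below is Popovici's. Our contribution is to adapt this scheme to monotone maps, which are
not gradients.

\section{Value functions of coupled minimax problems}\label{sec:value}

In this section we reduce value functions to a normal form and show that they need not be
DC. Throughout, $\|\cdot\|$ is the Euclidean norm and $\B$ is the closed unit ball. The
letter $C$ denotes absolute constants, and $C_n$ denotes constants depending only on $n$.

\begin{assumption}\label{as:main}
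The following conditions hold.
\begin{enumerate}
\item[a.] The function $f:\R^n\times\R^m\to\R$ is convex in $x$ and concave in $y$.
\item[b.] The sets $\X,\Y$ are convex and compact, and $\X$ has nonempty interior.
\item[c.] For each $x\in\X$, some $y\in\operatorname{relint}\Y$ satisfies $Ax+By\le c$.
\end{enumerate}
\end{assumption}

Condition c is the constraint qualification used in \cite{THZ}. A finite convex-concave
function is Lipschitz on bounded sets \cite[Theorem 35.1]{Roc}.

\begin{definition}
Let $\V(\X)$ be the set of value functions of all instances of \eqref{eq:mMI} on $\X$ that
satisfy Assumption~\ref{as:main}, with $m$ and $k$ arbitrary. A function on $\X$ is
\emph{DC} if it is a difference of two Lipschitz convex functions. An \emph{$M$-saddle
function} is a convex-concave function $F$ on $\R^n\times\R^n$ that is $M$-Lipschitz in
each argument. Its \emph{diagonal} is $x\mapsto F(x,x)$.
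\end{definition}

Diagonals can be recognized from their first-order data.

\begin{lemma}\label{lem:interp}
Consider, for $\phi:\X\to\R$ and $p,q:\X\to\R^n$, the inequality
\begin{equation}\label{eq:two}
\phi(u)-\phi(x)\ge\ip{p(x)+q(u)}{u-x}\qquad\forall\,x,u\in\X .
\end{equation}
\begin{enumerate}
\item It holds if $\phi$ is the diagonal of a finite convex-concave $F$, $p(x)$ is a
subgradient of $F(\cdot,x)$ at $x$, and $q(x)$ is a supergradient of $F(x,\cdot)$ at $x$.
\item If it holds with $\|p\|,\|q\|\le M$, then $\phi$ agrees on $\X$ with the diagonal of
an $M$-saddle function.
\end{enumerate}
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:value}.

\begin{proposition}[Normal forms]\label{prop:normal}
For $\phi:\X\to\R$, the following are equivalent:
\begin{enumerate}
\item $\phi\in\V(\X)$;
\item $\phi$ agrees on $\X$ with the diagonal of an $M$-saddle function, for some $M$;
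\item $\phi\in\V(\X)$ through an instance in which $f$ is strongly convex-strongly concave,
$\Y\subset\R^n$ is a box, and the coupling is $x+y\le0$;
\item $\phi\in\V(\X)$ through an instance with $f(x,y)=x^TQy+d^Ty$.
\end{enumerate}
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:value}.

\begin{remark}\label{rem:smooth}
Suppose that $f$ is $\mu$-strongly concave in $y$ and that $\nabla f$ is $L$-Lipschitz, as
in \cite[Section 4]{THZ}. Then $f-\frac12(L+L^2/\mu)\|x\|^2$ is jointly concave. Partial
maximization preserves concavity, so $\phi$ is DC. The next result, together with items 3
and 4 above, shows that neither hypothesis can be dropped. It also shows that the theorem
of \cite{NPR} fails for non-polyhedral $\Y$.
\end{remark}

\begin{proposition}\label{prop:weier}
There is an instance with $n=m=k=1$ whose value function on $[0,1]$ is
\[
w(x)=\sum_{j\ge0}4^{-j}\cos(2^jx).
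\]
Its objective is $C^1$ and strongly convex-strongly concave, $\nabla_xf$ is Lipschitz in
$x$, and $\nabla_yf$ is Lipschitz in $y$. The function $w$ has a second-order Taylor
expansion at no point, and it is DC on no interval.
\end{proposition}
\begin{proof}
Let $\theta(d)=(1+\frac32d^2)e^{-d^2}$, so that $\theta(0)=\theta''(0)=1$ and
$\theta'(0)=0$. Put $E(x,y)=\cos(s)\theta(d)$ with $s=(x+y)/2$ and $d=(x-y)/2$. Then
$4E_{xx}$ and $4E_{yy}$ equal $\cos(s)(\theta''-\theta)(d)\mp2\sin(s)\theta'(d)$. Both are
therefore bounded in absolute value by $C\min\{|d|,|d|^{-1}\}$. Define
\[
F(x,y)=\sum_{j\ge0}4^{-j}E(2^jx,2^jy).
\]
The series and its gradient converge uniformly, and $F(x,x)=w(x)$. Since
$\sum_j\min\{2^j|d|,(2^j|d|)^{-1}\}\le4$, the pure second derivatives of the partial sums
are uniformly bounded. Take $\Y=[-2,2]$, the constraint $x+y\le0$, and
\[
f(x,y)=F(x,-y)+K_1(x^2-y^2)+K_2(x+y).
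\]
For large $K_1$ the function $f$ has the stated properties. If $K_2$ is then chosen large,
$f$ is increasing in $y$ on $[0,1]\times\Y$. The maximizer is $y=-x$, and $\phi=w$.

Choose a Schwartz function $\chi$ such that $\xi\mapsto\int\chi(t)e^{i\xi t}dt$ is
supported in $(1/2,2)$ and equals $1$ at $\xi=1$. Then $\chi$ is orthogonal to all
polynomials, and
\[
\int w(x+2^{-j}t)\chi(t)\,dt=\tfrac12\,4^{-j}e^{i2^jx}.
\]
If $w$ had a second-order expansion at $x$, dominated convergence would make the left side
$o(4^{-j})$, which is false. Convex functions have such expansions almost everywhere, so
$w$ is DC on no interval.
\end{proof}

Next, we turn to the dual function introduced in \cite{THZ},
\[
G(\lambda)=\min_{x\in\X}\max_{y\in\Y}\ \{f(x,y)-\lambda^T(Ax+By-c)\}.
\]

\begin{proposition}\label{prop:dual}
Let $\mathcal D\subset\R^k_+$ be convex and compact with nonempty interior. The
restrictions to $\mathcal D$ of the dual functions of instances satisfying
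Assumption~\ref{as:main} are exactly the members of $\V(\mathcal D)$.
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:value}.

\begin{remark}
Strong convexity-concavity affects the two sides differently. It does not shrink the primal
class, by Proposition~\ref{prop:normal}. On the other hand, it makes the saddle point of
the Lagrangian Lipschitz in $\lambda$, and hence makes $\nabla G$ Lipschitz. In
Proposition~\ref{prop:weier} the dual is therefore $C^{1,1}$ while the primal is nowhere
DC. This supports the choice in \cite{THZ} to work with the dual.
\end{remark}

\section{Characterization Theory for \eqref{eq:mMI}}\label{sec:char}

Recall that $T$ is \emph{monotone} if $\ip{T(u)-T(x)}{u-x}\ge0$ for all $x,u$. Inequality
\eqref{eq:two} will bound the third differences of $\phi$ in terms of the monotone map
$T=p-q$. For $n\ge2$ this map need not be a gradient, so our first task is to replace it by
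one. We use three standard facts.

\begin{itemize}
\item[(F1)] \emph{Alexandrov's theorem} \cite[Chapter 6]{EG}, \cite{AA}. If $u:\R^n\to\R$
is convex, then $\nabla u$ is differentiable almost everywhere, relative to its domain,
with a symmetric derivative $H\succeq0$. The distributional Hessian of $u$ is a positive
semidefinite matrix measure whose absolutely continuous part is $H\,dx$.
\item[(F2)] \emph{The Brenier--McCann theorem} \cite[Theorems 2.12 and 4.8]{Vil}. For each
compactly supported probability density $\rho$, there is a convex function $u$ whose
gradient transports $\rho$ to the uniform distribution on $\B$. It satisfies
$\det H=|\B|\rho$ almost everywhere on $\{\rho>0\}$. After infimal convolution with
$\|\cdot\|$, which leaves the transport unchanged, we may take $u$ to be $1$-Lipschitz on
$\R^n$.
\item[(F3)] \emph{The area formula} \cite[3.1.8 and 3.2.5]{Fed}. If $\Psi$ is injective on
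a measurable set $E$ and approximately differentiable there, then
$\int_E|\det D\Psi|\le|\Psi(E)|$.
\end{itemize}

\begin{theorem}[Domination]\label{thm:dom}
Let $T:\R^n\to\R^n$ be $C^1$ and monotone, with $\|T\|\le M$. Let $K\subset\R^n$ be compact
and let $\Lambda>nM$. Then there is a smooth convex $\Lambda$-Lipschitz function $g$ on
$\R^n$ such that $\nabla^2g\succeq\frac12(DT+DT^T)$ on $K$.
\end{theorem}
\begin{proof}
Write $S=\frac12(DT+DT^T)\succeq0$ and $P\bullet Q=\tr(PQ)$. Suppose that the claim fails.
We divide the argument into three parts.

\noindent{\bf Separation.}
Let $\mathcal C$ be the set of smooth convex $\Lambda$-Lipschitz functions on $\R^n$. In
the space of continuous symmetric matrix fields on $K$, the convex set
$\{\nabla^2g-S:g\in\mathcal C\}$ misses the open cone of positive definite fields. The
Hahn--Banach and Riesz theorems give a nonzero positive semidefinite matrix measure
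$\sigma$ on $K$ such that
\[
\int\nabla^2g\bullet d\sigma\le a:=\int S\bullet d\sigma\qquad\forall\,g\in\mathcal C .
\]
The choice $g=\Lambda\sqrt{1+\|x\|^2}$ shows that $a>0$. Let $\eta_\delta$ be an even,
compactly supported mollifier, and put $\sigma_\delta=\sigma*\eta_\delta$. Then
$a_\delta:=\int S\bullet\sigma_\delta\,dx\to a$ as $\delta\to0$. For small $\delta$,
\[
\rho:=(S\bullet\sigma_\delta)/a_\delta
\]
is a compactly supported probability density. Take $u$ and $H$ from (F2). Since
$\Lambda\,u*\eta_\delta\in\mathcal C$, (F1) gives
\begin{equation}\label{eq:first}
\int H\bullet\sigma_\delta\,dx\le\int\nabla^2(u*\eta_\delta)\bullet d\sigma\le a/\Lambda .
\end{equation}

\noindent{\bf Volume comparison.}
Let $E$ be the set where $H$ exists and $\det H=|\B|\rho>0$. Then $\int_E\rho=1$, and
$H\succ0$ on $E$. Hence $\ip{\nabla u(x')-\nabla u(x)}{x'-x}>0$ for distinct $x,x'\in E$.
For $s>0$, the map $\nabla u+sT$ is therefore injective on $E$, and its values lie in
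$(1+sM)\B$. By (F3),
\[
\int_E|\det(H+sDT)|\,dx\le(1+sM)^n|\B| .
\]
The matrix $N=H^{-1/2}\,DT\,H^{-1/2}$ has a positive semidefinite symmetric part. Its
eigenvalues $\nu_i$ thus have nonnegative real parts, and
\[
|\det(I+sN)|\ge\prod_i(1+s\operatorname{Re}\nu_i)\ge1+s\tr N=1+s\,H^{-1}\bullet S .
\]
It follows that $1+s\int_E\rho\,H^{-1}\bullet S\le(1+sM)^n$. Letting $s\to0$, we obtain
\begin{equation}\label{eq:second}
\int_E\rho\,H^{-1}\bullet S\,dx\le nM .
\end{equation}

\noindent{\bf Contradiction.}
For $P,Q\succeq0$ we have $\tr(PQ)\le\tr P\tr Q$. Taking $P=H^{1/2}\sigma_\delta H^{1/2}$
and $Q=H^{-1/2}SH^{-1/2}$ gives
\[
a_\delta\,\rho=S\bullet\sigma_\delta\le(H\bullet\sigma_\delta)(H^{-1}\bullet S)
\qquad\text{on }E .
\]
Multiply by $\rho$, take square roots and integrate. By the Cauchy--Schwarz inequality,
\eqref{eq:first} and \eqref{eq:second},
\[
a_\delta\le\Big(\int_E H\bullet\sigma_\delta\Big)\Big(\int_E\rho\,H^{-1}\bullet S\Big)
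\le\frac{a\,nM}{\Lambda}.
\]
Letting $\delta\to0$ yields $\Lambda\le nM$, a contradiction.
\end{proof}

The following nonsmooth version is not needed later, but it may be useful elsewhere.

\begin{corollary}\label{cor:dom}
Let $T:\R^n\to\R^n$ be monotone, possibly discontinuous, with $\|T\|\le M$. There is a
convex $nM$-Lipschitz function $g$ such that $\nabla g-T$ is monotone on a set of full
measure. Moreover, $g$ is nondifferentiable at each discontinuity of $T$. In particular,
these discontinuities lie on countably many DC hypersurfaces.
\end{corollary}
\noindent\emph{Proof.} See Appendix~\ref{app:char}.

\smallskip
Next, we name the two sides of \eqref{eq:main}:
\begin{align*}
\Delta_h^3\phi(x)&=\phi(x+3h)-3\phi(x+2h)+3\phi(x+h)-\phi(x),\\
\Sigma_hg(x)&=g(x+3h)-g(x+2h)-g(x+h)+g(x).
\end{align*}
The next lemma converts bounds on third differences along a line into the two forms that we
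need.

\begin{lemma}\label{lem:line}
Let $\gamma$ be continuous on a compact interval $I$, and let $\mu$ be a finite nonnegative
measure on $I$. Suppose that
\begin{equation}\label{eq:line}
|\Delta_s^3\gamma(t)|\le s\,\mu([t,t+3s])\qquad
\text{whenever } s>0 \text{ and }[t,t+3s]\subseteq I .
\end{equation}
\begin{enumerate}
\item If $\kappa$ is continuous and convex on $I$, with $\kappa''=\mu$ in the interior,
then $|\Delta_h^3\gamma(t)|\le34\,\Sigma_h\kappa(t)$ whenever $t,t+3h\in I$.
\item If $I=[0,1]$ and $\gamma$ is smooth, then
$|\gamma(1)-\gamma(0)-\frac12(\gamma'(0)+\gamma'(1))|\le C_0\,\mu(I)$ for an absolute
constant $C_0$.
\end{enumerate}
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:char}.

\begin{theorem}[Characterization]\label{thm:char}
Let $\X\subset\R^n$ be convex and compact with nonempty interior, and let $\phi:\X\to\R$ be
continuous. Then $\phi\in\V(\X)$ if and only if there is a Lipschitz convex $g:\X\to\R$
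such that
\begin{equation}\label{eq:control}
|\Delta_h^3\phi(x)|\le\Sigma_hg(x)\qquad\text{whenever }x,\ x+3h\in\X .
\end{equation}
Also, the diagonal of an $M$-saddle function satisfies \eqref{eq:control} on all of $\R^n$,
for a convex $g$ with $\Lip g\le102\,nM$.
\end{theorem}
\begin{proof}
For differentiable $\phi$, define the error of the trapezoid rule,
\[
e(x,u)=\phi(u)-\phi(x)-\tfrac12\ip{\nabla\phi(x)+\nabla\phi(u)}{u-x}.
\]
Note that $e(u,x)=-e(x,u)$. We prove the two directions separately.

\noindent{\bf Necessity.}
By Proposition~\ref{prop:normal}, it suffices to prove the last claim. First let $F$ be a
smooth $M$-saddle function with diagonal $\phi$. Let $p(x),q(x)$ be its partial gradients
at $(x,x)$, and put $T=p-q$. Since $\nabla\phi=p+q$, inequality \eqref{eq:two} says that
$e(x,u)\ge-\frac12\ip{T(u)-T(x)}{u-x}$. Exchanging $x$ and $u$ gives
\[
|e(x,u)|\le\tfrac12\ip{T(u)-T(x)}{u-x}\qquad\forall\,x,u\in\R^n .
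\]
In particular $T$ is monotone, and $\|T\|\le2M$. Fix a ball $K$ and $\Lambda>2nM$.
Theorem~\ref{thm:dom} gives a smooth convex $\Lambda$-Lipschitz $g$ with
\begin{equation}\label{eq:trap}
|e(x,u)|\le\tfrac12\ip{\nabla g(u)-\nabla g(x)}{u-x}\qquad\forall\,x,u\in K .
\end{equation}
For $x,x+3h\in K$, let $\gamma(t)=\phi(x+th)$ and $\kappa(t)=g(x+th)$ on $[0,3]$. Let
$e_{ij}$ be the trapezoid error between the points with parameters $t+is$ and $t+js$. The
derivatives cancel in the identity
\[
\tfrac23\Delta_s^3\gamma(t)=e_{01}-e_{12}+e_{23}-\tfrac13e_{03}.
\]
So \eqref{eq:trap} gives $|\Delta_s^3\gamma(t)|\le\frac32s\,(\kappa'(t+3s)-\kappa'(t))$.
Lemma~\ref{lem:line}.1 then yields $|\Delta_h^3\phi(x)|\le51\,\Sigma_hg(x)$.

For a general $F$, apply this to mollifications of $F$, which are again $M$-saddle
functions. Let $K$ increase to $\R^n$, let $\Lambda$ decrease to $2nM$, and normalize
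$g(0)=0$. By the Arzel\`a--Ascoli theorem, a subsequence of the functions $51g$ converges
locally uniformly. The limit is the required convex function.

\noindent{\bf Sufficiency.}
Let $\eta$ be a smooth probability density supported in the interior of $\X$. For
$0<\epsilon<1$ define
\[
\phi_\epsilon(x)=\int\phi((1-\epsilon)x+\epsilon z)\,\eta(z)\,dz,
\]
and define $g_\epsilon$ from $g$ in the same way. These functions are smooth on $\X$ and
satisfy \eqref{eq:control}. Moreover $g_\epsilon$ is convex,
$\|\nabla g_\epsilon\|\le\Lip g$, and $\phi_\epsilon\to\phi$ uniformly. From now on $e$
refers to $\phi_\epsilon$.

Every smooth convex $\kappa$ satisfies $\Sigma_s\kappa(t)\le s(\kappa'(t+3s)-\kappa'(t))$.
Hence \eqref{eq:line} holds along each segment $[x,u]\subseteq\X$, and
Lemma~\ref{lem:line}.2 gives
\begin{equation}\label{eq:trap2}
|e(x,u)|\le C_0\ip{\nabla g_\epsilon(u)-\nabla g_\epsilon(x)}{u-x}.
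\end{equation}
Therefore $\phi_\epsilon$ satisfies \eqref{eq:two} with
\[
p=\tfrac12\nabla\phi_\epsilon+C_0\nabla g_\epsilon,\qquad
q=\tfrac12\nabla\phi_\epsilon-C_0\nabla g_\epsilon .
\]
It remains to bound $\nabla\phi_\epsilon$. For $x,z\in\X$ with midpoint $v$, we have the
identity
\[
\ip{\nabla\phi_\epsilon(x)}{z-x}
=4\phi_\epsilon(v)-3\phi_\epsilon(x)-\phi_\epsilon(z)-2e(x,v)+2e(v,z)-e(x,z).
\]
By \eqref{eq:trap2}, the right side is bounded uniformly in $x,z,\epsilon$. Letting $z$
range over a ball in $\X$ shows that $\nabla\phi_\epsilon$ is uniformly bounded. By
Lemma~\ref{lem:interp}, $\phi_\epsilon$ is the diagonal on $\X$ of an $M$-saddle function
$F_\epsilon$, with $M$ independent of $\epsilon$. A locally uniform limit of the
$F_\epsilon$ is an $M$-saddle function with diagonal $\phi$ on $\X$.
Proposition~\ref{prop:normal} completes the proof.
\end{proof}

The criterion shows that $\V(\X)$ is a vector space, and that value functions are preserved
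by composition with affine maps. It has the following further consequences.

\begin{corollary}\label{cor:char}
Let $\phi:\X\to\R$ be continuous.
\begin{enumerate}
\item If $\X$ is an interval, then $\phi\in\V(\X)$ if and only if
\[
\sup\sum_j\frac{|\Delta^3_{h_j}\phi(x_j)|}{h_j}<\infty,
\]
where the supremum is over finite families of non-overlapping intervals
$[x_j,x_j+3h_j]\subseteq\X$.
\item If $|\Delta_h^3\phi(x)|\le L\|h\|^2$ for some $L$ and all $x,x+3h\in\X$, then
$\phi\in\V(\X)$.
\item If $n\ge2$, then $\V(\X)$, unlike the DC class, is not closed under pointwise maxima.
\end{enumerate}
\end{corollary}
\noindent\emph{Proof.} See Appendix~\ref{app:char}.

\section{Approximation by DC functions}\label{sec:approx}

Value functions need not be DC, so we now ask how large the components of an approximate DC
decomposition must be.

\begin{definition}
For $\phi:\X\to\R$ and $\epsilon>0$, let $D(\phi,\epsilon)$ be the infimum of
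$\Lip\psi_1+\Lip\psi_2$ over convex $\psi_1,\psi_2$ on $\X$ with
$|\phi-(\psi_1-\psi_2)|\le\epsilon$.
\end{definition}

For a Lipschitz function, the Moreau envelope gives $D(\phi,\epsilon)=O(1/\epsilon)$. A
sawtooth with teeth of height $4\epsilon$ attains this order. For value functions we can do
exponentially better. The idea is to bound the curvature of $\phi$ one scale at a time. In
several dimensions the scales must be indexed by the size of the second differences of $g$,
rather than by step length. We do this with the log-Laplace transform, which also underlies
the entropic barrier of \cite{BE}.

\begin{lemma}\label{lem:laplace}
Let $g:\R^n\to\R$ be convex and $\Lambda$-Lipschitz, and suppose that the domain of its
conjugate $g^*$ has nonempty interior. For $t>0$, the function
\[
g_t(x)=t\log\int\exp\big((\ip{p}{x}-g^*(p))/t\big)\,dp
\]
is smooth, convex and $\Lambda$-Lipschitz. Moreover,
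\[
g(x+h)+g(x-h)-2g(x)\ge t\quad\Longrightarrow\quad h^T\nabla^2g_t(x)h\ge2^{-n-7}\,t .
\]
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:approx}.

\begin{theorem}\label{thm:upper}
Let $\X\subseteq\B$, and let $\phi$ be the diagonal of a $1$-saddle function. Then
$D(\phi,\epsilon)\le C_n\log(1/\epsilon)$ for $0<\epsilon\le1/2$. Consequently, by scaling,
$D(\phi,\epsilon)=O(\log(1/\epsilon))$ for every $\X$ and every $\phi\in\V(\X)$.
\end{theorem}
\begin{proof}
The function $\phi$ is $2$-Lipschitz on $\R^n$. Take $g$ from the last claim of
Theorem~\ref{thm:char}. Convolve $\phi$ and $g$ with a mollifier of radius $\epsilon/2$,
add $\|x\|$ to $g$, and keep the same names. Then $\phi$ has moved by at most $\epsilon$,
and its third directional derivatives are at most $C_n\epsilon^{-2}$. Inequality
\eqref{eq:control} still holds on $\R^n$, and Lemma~\ref{lem:laplace} applies to $g$ with
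$\Lambda=102n+1$.

Fix $x$ and a unit vector $v$. With $r_j=2^{-j}$, put
\[
a_j=\frac{\phi(x+r_jv)+\phi(x-r_jv)-2\phi(x)}{r_j^2},\qquad
b_j=g(x+r_jv)+g(x-r_jv)-2g(x).
\]
For $h=r_{j+1}v$, inequality \eqref{eq:control} gives
\[
r_j^2|a_j-a_{j+1}|=|\Delta_h^3\phi(x-h)-\Delta_h^3\phi(x-2h)|
\le\Sigma_hg(x-h)+\Sigma_hg(x-2h)=b_j .
\]
Let $J=\lceil2\log_2(1/\epsilon)\rceil$. We have $|a_0|\le4$ and
$|v^T\nabla^2\phi(x)v-a_J|\le C_n$. Hence
\[
|v^T\nabla^2\phi(x)v|\le C_n+\sum_{j<J}b_j/r_j^2 .
\]
The terms with $b_j\le r_j^3$ contribute at most $2$. For each remaining $j$, let $t_j$ be
the power of two with $t_j\le b_j<2t_j$. Convexity gives $b_j\ge2b_{j+1}$, so the $t_j$ are
distinct. They belong to the set $\mathcal T$ of powers of two in $[8^{-J}/2,\,2\Lambda]$,
which does not depend on $x$ or $v$. By Lemma~\ref{lem:laplace},
$b_j/r_j^2\le2^{n+8}\,v^T\nabla^2g_{t_j}(x)v$. Therefore
$|v^T\nabla^2\phi(x)v|\le v^T\nabla^2\psi(x)v$ for all $x$ and $v$, where
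\[
\psi=C_n\|x\|^2+2^{n+8}\sum_{t\in\mathcal T}g_t .
\]
Thus $\phi+\psi$ and $\psi$ are convex. Since $|\mathcal T|\le C_n\log(1/\epsilon)$, both
have Lipschitz constant at most $C_n\log(1/\epsilon)$ on $\B$.
\end{proof}

The logarithm cannot be improved, even for one fixed value function.

\begin{proposition}\label{prop:lower}
There is $\phi\in\V([0,1])$ such that
$D(\phi,\epsilon)\ge\frac1{12}\log_6\frac1{144\epsilon}$ for all $\epsilon>0$.
Consequently, for every $\X$, some $\phi\in\V(\X)$ has
$D(\phi,\epsilon)=\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:approx}.

\section{Concluding Remarks}

In this paper we identified the functions that can be the objective of the outer player in
a convex-concave minimax problem with coupled linear constraints. They are the functions
whose third differences are controlled by a convex function. They can lack the second-order
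regularity of DC functions entirely, yet they are only a logarithmic factor away from that
class.

Several questions remain. We have not determined whether the factor $n$ in
Theorem~\ref{thm:dom} is optimal, nor the best dependence on $n$ in
Theorem~\ref{thm:upper}. Our non-DC examples use infinitely many scales, and we do not know
whether semialgebraic data always give DC value functions. Finally, the function $g$ in
\eqref{eq:control} is obtained by separation, and it would be useful to compute it
efficiently from $f$.

\appendix
\section{Proofs}

\subsection{Value functions of coupled minimax problems}\label{app:value}

\begin{proof}[\bf Proof of Lemma~\ref{lem:interp}]
For item 1, note that
\[
\phi(x)+\ip{p(x)}{u-x}\le F(u,x)\le\phi(u)+\ip{q(u)}{x-u}.
\]
The inequality between the outer terms is \eqref{eq:two}.

For item 2, observe that \eqref{eq:two} makes $\phi$ Lipschitz, hence bounded. Define
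\[
F(x,y)=\inf_\nu\Big\{\int\big[\phi(u)+\ip{q(u)}{y-u}\big]\,d\nu(u)
+M\Big\|x-\int u\,d\nu(u)\Big\|\Big\},
\]
where $\nu$ ranges over finitely supported probability measures on $\X$. The expression in
braces is affine in $y$, jointly convex in $(x,\nu)$, and $M$-Lipschitz in each of $x$ and
$y$. So $F$ is an $M$-saddle function. Let $x\in\X$. The point mass at $x$ gives
$F(x,x)\le\phi(x)$. When $y=x$, the integrand is at least $\phi(x)+\ip{p(x)}{u-x}$ by
\eqref{eq:two}. Since $\|p(x)\|\le M$, we get $F(x,x)\ge\phi(x)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:normal}]
Items 3 and 4 clearly imply item 1.

\underline{$1\Rightarrow2$.}
Let $P(x)=\{y\in\operatorname{aff}\Y:Ax+By\le c\}$. By Hoffman's bound \cite{Hof}, there is
a constant $\beta$ such that
\[
\dist(y,P(x))\le\beta\|(Ax+By-c)_+\|\qquad\forall\,x\in\X,\ y\in\operatorname{aff}\Y .
\]
In particular, if $y_0\in P(x_0)\cap\operatorname{relint}\Y$, then
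$\dist(y_0,P(x))\le\beta\|A\|\|x-x_0\|$. By compactness of $\X$, there is $r>0$ such that
each $P(x)$ contains a point $y_x$ whose $r$-neighborhood in $\operatorname{aff}\Y$ lies in
$\Y$.

Given $y\in\Y\setminus P(x)$, let $y'$ be its projection onto $P(x)$, and put
$\delta=\|y'-y\|$. The point $y''=(ry'+\delta y_x)/(r+\delta)$ lies in $P(x)$. It also lies
in $\Y$, being a convex combination of $y$ and $y_x+(r/\delta)(y'-y)$. Moreover,
$\|y''-y\|\le\delta(1+\diam\Y/r)$. Since $f$ is Lipschitz on $\X\times\Y$, for large $K$ the
function
\[
F_0(x,u)=\max_{y\in\Y}\big\{f(x,y)-K\|(Au+By-c)_+\|\big\}
\]
satisfies $F_0(x,x)=\phi(x)$ on $\X$. It is finite and convex in $x$. It is concave in $u$,
because the maximand is jointly concave in $(u,y)$. Its partial subgradients and
supergradients are bounded on $\X\times\X$, so both parts of Lemma~\ref{lem:interp} apply.

\underline{$2\Rightarrow3$.}
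Let $\Y=[-R,R]^n$ contain $-\X$ in its interior, and put
\[
f(x,y)=F(x,-y)+\|x\|^2-\|y\|^2+(M+2R)\,\mathbf 1^T(x+y).
\]
This function is nondecreasing in each coordinate of $y\in\Y$. Its maximum subject to
$x+y\le0$ is therefore attained at $y=-x$, and equals $F(x,x)$.

\underline{$2\Rightarrow4$.}
We may assume $M>0$. The function
$\omega(p,u)=\max_{x\in\X}\{\ip{p}{x}-F(x,u)\}$ is finite and jointly convex. For $x\in\X$
we have $F(x,u)=\max_{\|p\|\le M}\{\ip{p}{x}-\omega(p,u)\}$, with the maximum attained at a
subgradient of $F(\cdot,u)$. Choose $R$ with $\X\subset\operatorname{int}(R\B)$, and choose
$R'>\max_{M\B\times R\B}\omega$. Take
\[
\Y=\{(p,u,\tau):\|p\|\le M,\ \|u\|\le R,\ \omega(p,u)\le\tau\le R'\},\qquad
f=\ip{x}{p}-\tau,
\]
with the coupling $u=x$. Assumption~\ref{as:main} holds, and the value function is
$F(x,x)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:dual}]
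The function $G$ is the diagonal of
\[
(\nu,\lambda)\mapsto\min_{x\in\X}\max_{y\in\Y}\{f(x,y)-\lambda^TAx-\nu^T(By-c)\}.
\]
This function is Lipschitz and concave in $\lambda$. It is convex in $\nu$, because the
minimum and maximum can be exchanged. Hence $G\in\V(\mathcal D)$.

Conversely, let $F$ be an $M$-saddle function on $\R^k\times\R^k$, with $M>0$. Take
$\X=M\B$, $\Y=(M+1)\B$, the coupling $x+y\le0$, and the convex-concave objective
\[
f(x,y)=\min_{\nu\in\mathcal D}\max_{\lambda\in\mathcal D}\{F(\nu,\lambda)+\lambda^Tx+\nu^Ty\}.
\]
Fix $\lambda_0\in\mathcal D$, and let $p=p(\lambda_0)$ and $q=q(\lambda_0)$ be as in
Lemma~\ref{lem:interp}.1. Choosing $\nu=\lambda_0$, and then $\lambda=\lambda_0$, gives
\[
f(-q,y)-\lambda_0^T(y-q)\le F(\lambda_0,\lambda_0)\le f(x,-p)-\lambda_0^T(x-p)
\qquad\forall\,x,y .
\]
Hence $G(\lambda_0)=F(\lambda_0,\lambda_0)$.
\end{proof}

\subsection{Characterization theory}\label{app:char}

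\begin{proof}[\bf Proof of Corollary~\ref{cor:dom}]
A monotone map is continuous almost everywhere \cite{AA}. Apply Theorem~\ref{thm:dom} to
$T*\eta_\delta$, with $K=\delta^{-1}\B$ and $\Lambda=nM+\delta$. A subsequence of the
resulting functions, normalized at the origin, converges locally uniformly to a convex
$nM$-Lipschitz $g$. Their gradients converge wherever $g$ is differentiable
\cite[Theorem 24.5]{Roc}. So $\nabla g-T$ is monotone on the set $Z$ of full measure where
$g$ is differentiable and $T$ is continuous.

Let $v\ne v'$ be cluster values of $T$ at $x_0$, allowing $T(x_0)$ itself, and put
$d=v-v'$. As $t\downarrow0$, choose $u_t,x_t\in Z$ with $u_t=x_0+td+o(t)$ and
$x_t=x_0-td+o(t)$. Monotonicity gives $\ip{T(u_t)-v}{u_t-x_0}\ge0$ and
$\ip{T(x_t)-v'}{x_t-x_0}\ge0$. Therefore
\[
\ip{\nabla g(u_t)-\nabla g(x_t)}{d}\ge\ip{T(u_t)-T(x_t)}{d}-o(1)\ge\|d\|^2-o(1),
\]
and $g$ is not differentiable at $x_0$. The last claim follows from Zaj\'\i\v{c}ek's
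theorem \cite{Z79} that countably many DC hypersurfaces cover the nondifferentiability
points of a finite convex function on $\R^n$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:line}]
\underline{Item 1.}
We may assume $t=0$ and $h>0$. Then $\Sigma_h\kappa(0)=\int W\,d\mu$, where
$W(\tau)=\min\{\tau,h,3h-\tau\}$ on $[0,3h]$. We use the refinement identity
\[
\Delta_{2s}^3\gamma(0)=\Delta_s^3\gamma(0)+3\Delta_s^3\gamma(s)
+3\Delta_s^3\gamma(2s)+\Delta_s^3\gamma(3s).
\]
Take $s=h/2$. The two middle terms involve intervals on which $W\ge s$, so together they
are at most $6\int W\,d\mu$ in absolute value. Refine the first term repeatedly. Since
$\Delta_s^3\gamma(0)\to0$ as $s\to0$,
\[
|\Delta_{h/2}^3\gamma(0)|\le7\sum_{s=h/4,\,h/8,\dots}s\,\mu([s,6s])
\le14\int_{[0,3h/2]}\min\{\tau,h/4\}\,d\mu(\tau)\le14\int W\,d\mu .
\]
The last term is symmetric to the first. The total constant is $6+14+14=34$.

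\underline{Item 2.}
Consider a linear combination of values on an equally spaced grid. If it vanishes on all
quadratic polynomials, then it is a linear combination of the third differences on that
grid. Put
\[
d(s)=\frac{-5\gamma(s)+8\gamma(2s)-3\gamma(3s)}{2s}.
\]
This equals $\gamma'(0)$ for quadratics, and it tends to $\gamma'(0)$ as $s\to0$. The
expression $s(d(s)-d(2s))$ is a fixed combination of values on $\{s,2s,\dots,6s\}$ that
vanishes on quadratics. So \eqref{eq:line} gives $|d(s)-d(2s)|\le C\mu([s,6s])$. Sum over
$s=1/16,1/32,\dots$. Each point lies in at most three of the intervals $[s,6s]$, so
$|\gamma'(0)-d(1/8)|\le C\mu(I)$.

The reflected formula $\tilde d$ likewise satisfies
$|\gamma'(1)-\tilde d(1/8)|\le C\mu(I)$. Finally,
$\gamma(1)-\gamma(0)-\frac12(d(1/8)+\tilde d(1/8))$ is a fixed combination of values on
$\{0,1/8,\dots,1\}$ that vanishes on quadratics. It is therefore at most $C\mu(I)$ in
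absolute value.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:char}]
\underline{Item 1.}
If \eqref{eq:control} holds, then $|\Delta_h^3\phi(x)|/h\le g'_-(x+3h)-g'_+(x)$, so the
supremum is at most $2\Lip g$. Conversely, let $V(t)$ be the supremum taken over families
that lie to the left of $t$. This function is bounded and nondecreasing, and
$|\Delta_s^3\phi(t)|\le s(V(t+3s)-V(t))$. Thus \eqref{eq:line} holds with $\mu=dV$.
Lemma~\ref{lem:line}.1 gives \eqref{eq:control} with $g=34\int V$.

\underline{Item 2.} Take $g=L\|x\|^2/4$.

\underline{Item 3.}
After an affine change of coordinates, $\X$ contains $[0,1]\times[-2,2]\times\{0\}$. The
function $w$ of Proposition~\ref{prop:weier} is the diagonal of a finite convex-concave
function on $\R\times\R$. So $w(x_1)$ and $x_2$ belong to $\V(\X)$. Suppose that their
maximum does too. Then so does $|x_2-w(x_1)|$, and we let $g$ satisfy \eqref{eq:control}
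for this function. We suppress the remaining coordinates.

Fix $t\in[0,1]$, and note that $|w(t)|<2$. At $x=(t,w(t)-s)$ and $h=(0,s)$, the third
difference has absolute value $2s$. Letting $s\downarrow0$ shows that the subdifferential
of $g(t,\cdot)$ at $w(t)$ has length at least $2$. It therefore contains two consecutive
integers $i$ and $i+1$. Define the continuous convex functions
\[
m_i(t)=\min_{|\tau|\le2}\{g(t,\tau)-i\tau\}.
\]
Then $w(t)=m_i(t)-m_{i+1}(t)$. So the countably many closed sets $\{w=m_i-m_{i+1}\}$ cover
$[0,1]$. By Baire's theorem one of them contains an interval, which contradicts
Proposition~\ref{prop:weier}.
\end{proof}

\subsection{Approximation by DC functions}\label{app:approx}

\begin{proof}[\bf Proof of Lemma~\ref{lem:laplace}]
The function $g^*$ is bounded below and its domain lies in $\Lambda\B$, so $g_t$ is finite
and smooth. Fix $x$, and consider the convex function
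\[
U(p)=\big(g^*(p)+g(x)-\ip{p}{x}\big)/t\ge0 .
\]
The probability density proportional to $e^{-U}$ has mean $\bar p=\nabla g_t(x)$ and
covariance $t\nabla^2g_t(x)$. This proves convexity and the Lipschitz bound.

Let $p_0\in\partial g(x)$, so that $U(p_0)=0$. Replacing $h$ by $-h$ if necessary, we have
$g(x+h)-g(x)-\ip{p_0}{h}\ge t/2$. For $p'\in\partial g(x+h)$ we have
$tU(p')=\ip{p'}{h}-g(x+h)+g(x)$, and so $\ip{p'-p_0}{h}\ge t(U(p')+1/2)$. The point
$p_1=p_0+(p'-p_0)/\max\{1,U(p')\}$ therefore satisfies
\[
U(p_1)\le1,\qquad\ip{p_1-p_0}{h}\ge t/2 .
\]
Put $\ell(p)=\ip{p-\bar p}{h}$. For $i=0,1$, convexity gives $U((p+p_i)/2)\le U(p)+1/2$. The
substitution $p\mapsto(p+p_i)/2$ then yields
\[
\int\ell(p)^2e^{-U(p)}dp\ge2^{-n-1}\int\ell\big((p+p_i)/2\big)^2e^{-U(p)}dp .
\]
The values of $\ell$ on the right, for $i=0$ and $i=1$, differ by at least $t/4$. Their
squares thus sum to at least $t^2/32$. Adding the two inequalities shows that the variance
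of $\ell$ is at least $2^{-n-7}t^2$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:lower}]
Let $\mathcal I_j$ be the family of $2^j$ closed intervals of length $3^{-j}$ in the
construction of the middle-thirds Cantor set. Let $\mu$ be the Cantor measure, and put
$\alpha=\log2/\log3$. We use two elementary bounds. If $z$ is in the Cantor set and
$d\le1$, then $\mu([z-d,z+d])\ge d^\alpha/2$. The same bound holds for a subinterval of
$I\in\mathcal I_j$ that has length $d$ and shares an endpoint with $I$.

For $I\in\mathcal I_j$, let $\beta_I$ be the $C^1$ function that vanishes outside $I$ and
whose second derivative equals $(3/2)^j$ times $1,-2,1$ on the successive thirds of $I$.
Then $0\le\beta_I(\tau)\le\frac12(3/2)^j\dist(\tau,\R\setminus I)^2$. Define the uniformly
convergent series
\[
\phi=\sum_{j\ge0}(-1)^j\phi_j,\qquad\phi_j=\sum_{I\in\mathcal I_j}\beta_I .
\]

\underline{Membership in $\V([0,1])$.}
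Fix $J=[t,t+3s]\subseteq[0,1]$, and first consider a level with $3^{-j}\ge s$. We have
$\Delta_s^3\phi_j(t)=\int Q\,d\phi_j'''$, where the Peano kernel $Q$ is a quadratic
B-spline with $0\le Q(z)\le\frac12\dist(z,\R\setminus J)^2$. The interval $J$ meets at most
three members of $\mathcal I_j$. Each contributes to $\phi_j'''$ four atoms in the Cantor
set, of total absolute mass $8(3/2)^j$. An atom in $J$ at distance $d$ from the ends of $J$
satisfies $d^2\le2d^{2-\alpha}\mu(J)\le Cs^{2-\alpha}\mu(J)$. Hence
\[
\sum_{3^{-j}\ge s}|\Delta_s^3\phi_j(t)|
\le Cs^{2-\alpha}\mu(J)\sum_{3^{-j}\ge s}3^{j(1-\alpha)}\le Cs\,\mu(J).
\]
Now let $3^{-j}<s$, and let $\tau\in J$ belong to some $I\in\mathcal I_j$. The segment from
$\tau$ to one of the endpoints of $I$ lies in $J$. If its length is $d\le3^{-j}$, then
\[
\phi_j(\tau)\le\tfrac12(3/2)^jd^2\le(3/2)^j\,3^{-j(2-\alpha)}\mu(J)=3^{-j}\mu(J).
\]
So these levels also contribute at most $Cs\,\mu(J)$. Altogether
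$|\Delta_s^3\phi(t)|\le Cs\,\mu(J)$. Since $\mu$ has no atoms, Corollary~\ref{cor:char}.1
gives $\phi\in\V([0,1])$.

\underline{The lower bound.}
On the open middle third of any $I\in\mathcal I_j$,
\[
\phi''=\sum_{i<j}(-3/2)^i-2(-3/2)^j=\tfrac25-\tfrac{12}5(-3/2)^j,
\]
and so $|\phi''|\ge2(3/2)^j$. The second difference of $\phi$ across this third, with step
$h=3^{-j-1}/2$, has absolute value at least $6^{-j}/18$.

Let $\psi_1,\psi_2$ be convex with $|\phi-(\psi_1-\psi_2)|\le\epsilon$, and suppose
$144\epsilon\le6^{-j}$. The corresponding second difference of $\psi_1+\psi_2$ is at least
$6^{-j}/18-4\epsilon\ge6^{-j}/36$. So the slope of $\psi_1+\psi_2$ increases by at least
$2^{-j}/6$ across this third. The middle thirds of all levels are disjoint, and level $j$
has $2^j$ of them. Therefore
\[
2(\Lip\psi_1+\Lip\psi_2)\ge\tfrac16\,\#\{j\ge0:144\epsilon\le6^{-j}\}
\ge\tfrac16\log_6\frac1{144\epsilon}.
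\]
For a general $\X$, compose $\phi$ with an affine function that maps $\X$ onto $[0,1]$.
Restricting to a segment that is mapped onto $[0,1]$ gives the lower bound, and
Theorem~\ref{thm:upper} gives the upper bound.
\end{proof}

\end{document}
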